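# PSEUDO-TRANSIENT CONTINUATION AND ARTIFICIAL COMPRESSIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-transient continuation for steady incompressible flow can enforce the continuity equation or, as in Chorin's method, relax it by a term $\varepsilon^2p_t$. Relaxation creates sound waves of speed $1/\varepsilon$. We analyze the relaxed iteration, with one exact linear solve per step, for conforming inf-sup stable discretizations of the Navier–Stokes and Boussinesq equations with skew-symmetric convection. The time step is $h$ divided by the residual norm in two dimensions, and by its square in three. We assume that the incompressible flow from the initial data (in three dimensions, every weak solution obeying the energy inequality) tends to a linearly stable steady state. The Reynolds number is arbitrary.

If no connected part of the Dirichlet boundary carries a net flux, we prove convergence to that state, without stagnation, once the mesh width, $\varepsilon$, and $h$ are each small. No relation among them is needed. In two dimensions, on quasi-uniform meshes of width $\Delta x$, the residual falls by a factor $\mathrm{tol}$ within $O(h^{-2}+|\log\Delta x|+|\log \mathrm{tol}|)$ steps, uniformly in $\varepsilon$, and the term $h^{-2}$ is sharp. In that setting the flux condition can be dropped if $\varepsilon(h^{-1}+|\log\Delta x|^{1/2})$ is small. The iteration then converges even in an example where the steady state is unstable for the relaxed dynamics.

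**Key words.** pseudo-transient continuation, artificial compressibility, Navier–Stokes equations, global convergence, acoustic waves

**AMS subject classifications.** 65H10, 65N12, 65N22, 76D05

## 1. Introduction

Pseudo-transient continuation (Ψtc) solves $F(x)=0$ by taking linearly implicit Euler steps for $Dx'=-F(x)$:

$$x_{n+1}=x_n-(\delta_n^{-1}D+F'(x_n))^{-1}F(x_n).\tag{1.1}$$

The switched evolution relaxation (SER) rule [18] makes $\delta_n$ inversely proportional to the residual norm, or to a power of it [9]. The iteration is meant to follow the dynamics long enough to select the physical root, and then to turn into Newton's method.

The roots do not depend on $D$, so the user may choose it. For incompressible flow the main decision is whether the continuity equation receives a time derivative. Coffey, Kelley, and Keyes [5, §1.2] advise against this on physical grounds, because such a term brings back the acoustic waves that the model was designed to remove. We determine what these waves do to the iteration when the density is constant.

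### 1.1. Constrained Dynamics

Kelley and Keyes [13] analyze (1.1) for nonsingular $D$. The theory is extended to index-one differential-algebraic equations (DAEs) in [5], and to nonsmooth problems in [8]. These theorems say that if the target is stable for the pseudo-time dynamics and $\delta_0$ is small, then the iteration converges unless $\inf\delta_n=0$.

They concern one fixed finite-dimensional system, and their thresholds depend on bounds for $F'$. The DAE formulation keeps the speed of sound out of those bounds. It leaves open whether a formulation that contains fast waves is actually less reliable.

### 1.2. Relaxed Dynamics

In primitive variables, relaxing the constraint gives Chorin's artificial compressibility method [4]. With Temam's form of the convective term [22], it reads

$$u_t-\nu\Delta u+u\cdot\nabla u+\tfrac12(\operatorname{div}u)u+\nabla p=f,\qquad \varepsilon^2p_t+\operatorname{div}u=0.\tag{1.2}$$

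Convergence of (1.2) as $\varepsilon\to0$ on bounded time intervals is well studied [7, 22], as is energy stability of variable-step discretizations [3, 14]. Neither decides whether a steady state is found.

The closest work on that question is by Kagei and Nishida [11] and Kagei, Nishida, and Teramoto [12]; see also [10]. They study the undiscretized system, without Temam's term, near a steady flow. They show that stability passes from the incompressible equations to the relaxed ones for small $\varepsilon$ if the flow also satisfies an energy-type criterion.

We treat the nonlinear algorithm from a distant initial iterate. Our hypotheses on the dynamics involve only the incompressible problem: its flow must tend to a linearly stable state. Let $d\in\{2,3\}$ be the dimension, let $\rho_n$ be the residual norm, and take $\delta_n=h/\rho_n^{d-1}$. For stable conforming discretizations we prove the following.

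1. If no component of the Dirichlet boundary carries a net flux, Ψtc converges to that state whenever the mesh width, $\varepsilon$, and $h$ lie below one fixed threshold (Theorem 2.5). In two dimensions the sound waves in the initial data may have any size, and they do not change the state selected.
2. For $d=2$, the number of steps for a given residual reduction is bounded uniformly in $\varepsilon$, and grows at most logarithmically under quasi-uniform refinement. The waves cost order $h^{-2}$ steps, and this is sharp (Theorem 2.5 and Proposition 3.1).
3. For $d=2$ and arbitrary fluxes, the same conclusions hold if $\varepsilon$ is small compared with $h$ and with a logarithmic mesh factor. The steady state may then be unstable for the discretized system (1.2), and our convergence estimate can fail when the initial step is too small (§3.2).

Several ideas are borrowed. Lions and Masmoudi [15, 16] found that the self-interaction of fast acoustic waves is a gradient. Waves that satisfy the no-slip condition appear in [6]. Our Fourier argument is a form of compensated compactness [21]. The Lyapunov function combines the Plancherel proof of the Gearhart–Prüss theorem [19] with a velocity–pressure cross term as in [17]. The passage from square-summable steps to a superlinear rate is familiar from quasi-Newton theory [20].

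The results are stated and proved in §2, and §3 gives two examples.

## 2. Ψtc for the Relaxed Equations

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. The unknown $u$ has $d$ velocity components and a temperature $u_{d+1}$, which may be omitted. The expressions $u\cdot\nabla$, $\operatorname{div}u$, and $u\cdot\mathbf n$ involve only the velocity. Let $\Gamma_D$ and $\Gamma_T\neq\emptyset$ be relatively open subsets of $\partial\Omega$, and set

$$X=\{v\in H^1(\Omega)^{d+1}:\ v\cdot\mathbf n=0\text{ on }\partial\Omega,\ \ v_1=\dots=v_d=0\text{ on }\Gamma_D,\ \ v_{d+1}=0\text{ on }\Gamma_T\}.$$

Let $V=\{v\in X:\operatorname{div}v=0\}$, and let $Q$ be the $L^2$ functions of mean zero. We write $(\cdot,\cdot)$ and $|\cdot|$ for the $L^2$ product and norm. With diffusivities $\nu_i>0$, put

$$((u,v))=\sum_i\nu_i(\nabla u_i,\nabla v_i),\qquad \|v\|^2=((v,v)),\qquad b(z,u,v)=\tfrac12\big[(z\cdot\nabla u,v)-(z\cdot\nabla v,u)\big].$$

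On $X$ the norm $\|\cdot\|$ is equivalent to the $H^1$ norm. We have

$$b(z,v,v)=0,\qquad |b(z,u,v)|\le C|z|^{1/2}\|z\|_{H^1}^{1/2}\|u\|_{H^1}\|v\|_{H^1}.\tag{2.1}$$

The data are $f\in X'$, a number $\mathrm{Gr}$, and a lifting $G\in H^1$ of the boundary values, with $\int\operatorname{div}G=0$ and $G\cdot\mathbf n=0$ outside $\Gamma_D\cap\Gamma_T$. A steady state $(U,P)\in(G+X)\times Q$ satisfies

$$((U,v))+b(U,U,v)-\mathrm{Gr}\,(U_{d+1},v_d)-(P,\operatorname{div}v)=f(v),\qquad(\operatorname{div}U,\psi)=0\tag{2.2}$$

for all $(v,\psi)\in X\times Q$. The linearization at $U$ is

$$a(z,v)=((z,v))+b(U,z,v)+b(z,U,v)-\mathrm{Gr}\,(z_{d+1},v_d).$$

Thus $a(z,z)=\|z\|^2+q_U(z)$, where $q_U(z)=b(z,U,z)-\mathrm{Gr}\,(z_{d+1},z_d)$, and

$$|q_U(z)|\le C|z|^{1/2}\|z\|^{3/2}\le\tfrac14\|z\|^2+C_0|z|^2.\tag{2.3}$$

By Rellich's theorem, any quadratic form satisfying the first bound in (2.3) is weakly sequentially continuous on $X$.

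Fix initial data $u^0\in L^2$ and let $w^0=u^0-U$. A *transient* is a function $\bar w\in L^\infty_{\rm loc}([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);V)$ such that, for almost every $t$ and all $v\in V$,

$$(\bar w(t),v)+\int_0^t\big[a(\bar w,v)+b(\bar w,\bar w,v)\big]=(w^0,v),\qquad |\bar w(t)|^2+2\int_0^ta(\bar w,\bar w)\le|w^0|^2.\tag{2.4}$$

**ASSUMPTION 2.1.**

1. *There is no $\lambda$ with $\operatorname{Re}\lambda\ge0$ for which $\lambda(z,v)+a(z,v)=0$, for all $v\in V$, has a nonzero complex solution $z\in V$.*
2. *Every transient tends to zero in $L^2$ as $t\to\infty$.*

For $d=2$ the transient is unique. It is the incompressible flow, minus $U$, and depends only on the solenoidal part of $w^0$. For $d=3$ and $w^0$ in the $L^2$ closure of $V$, transients are Leray–Hopf solutions. By weak–strong uniqueness, part 2 then holds if a global strong solution tends to $U$.

**ASSUMPTION 2.2.** *The spaces $X_k\subset X$ and $Q_k\subset Q$ are finite-dimensional. Let $\operatorname{div}_k$ denote the divergence followed by $L^2$ projection onto $Q_k$.*

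1. *Each element of $X\times Q$ is a limit of elements of $X_k\times Q_k$ as $k\to\infty$, and the discrete liftings $G_k$ tend to $G$ in $H^1$.*
2. *There are linear maps $R_k:Q_k\to X_k$ with $\operatorname{div}_kR_k\psi=\psi$ and $\|R_k\psi\|\le C|\psi|$.*

Part 2 is the uniform inf-sup condition. It implies that each $v\in V$ is a limit of elements of $V_k=\{v\in X_k:\operatorname{div}_kv=0\}$.

For large $k$, the Galerkin form of (2.2) has a solution $(U_k,P_k)$ that tends to $(U,P)$ in $H^1\times L^2$. We recall the argument; cf. [2]. Suppose $z_k\in V_k$, $\|z_k\|=1$, and $a(z_k,\cdot)\to0$ in $V_k'$. Every weak limit vanishes by Assumption 2.1, which contradicts (2.3). So $a$ is uniformly invertible on $V_k$. Discretely solenoidal approximations of $U$ in $G_k+X_k$ have residuals tending to zero in $V_k'$. The Kantorovich theorem now gives $U_k$, and the inf-sup condition gives $P_k$.

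The linearization $a_k$ at $U_k$ tends to $a$ in norm, and we choose $C_0$ so that (2.3) also holds for $U_k$. From now on $k$ is large, $0<\varepsilon\le1$, and the constants $C,c>0$ are independent of $k$, $\varepsilon$, $h$, and the iteration index.

We use the variable

$$x=(w,r)=\big(u-U_k,\ \varepsilon(p-P_k)\big)\in X_k\times Q_k,$$

with the $L^2$ product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The relaxed dynamics are $x'=-F(x)$, where $F(x)=Lx+B(w)$ and

$$\langle Lx,(v,\psi)\rangle=a_k(w,v)-\varepsilon^{-1}(r,\operatorname{div}v)+\varepsilon^{-1}(\operatorname{div}w,\psi),\qquad\langle B(w),(v,\psi)\rangle=b(w,w,v).$$

The iteration is

$$x_{n+1}=x_n+s_n,\qquad(\delta_n^{-1}I+F'(x_n))s_n=-F(x_n),\qquad\delta_n=h/\rho_n^{d-1},\qquad\rho_n=|F(x_n)|.\tag{2.5}$$

It stops if $\rho_n=0$. In the original variables this is (1.1) with $D=\operatorname{diag}(M_u,\varepsilon^2M_p)$, where $M_u$ and $M_p$ are mass matrices, and $\rho_n$ is the $D^{-1}$ norm of the residual. Knowledge of $U_k$ is not required. Choosing $h=\delta_0\rho_0^{d-1}$ is the same as choosing $\delta_0$.

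Let $\Lambda_k=\sup_{0\ne v\in X_k}\|v\|_{L^\infty}/\|v\|$. For finite elements of fixed degree on quasi-uniform planar meshes, $\Lambda_k^2\le C(1+|\log\Delta x|)$ [1, §4.9].

We call $(k,\varepsilon,h)$ **$\eta$-admissible** if $\max(1/k,\varepsilon,h)\le\eta$ and one of the following holds:

- **(a)** $\int_\Gamma U\cdot\mathbf n=0$ for every connected component $\Gamma$ of $\Gamma_D$;
- **(b)** $d=2$ and $\varepsilon(h^{-1}+\Lambda_k)\le\eta$.

Condition (a) concerns only the boundary data. It holds if the walls are impermeable or if $\Gamma_D$ is connected. In the proofs, "case (b)" means that (a) fails.

### 2.1. A Single Step

Consider a step from $x$ to $x_+=x+s$, with $\rho=|F(x)|$ and $h=\delta\rho^{d-1}\le1$. Let $\sigma=w_+-w$. Since $F$ is quadratic,

$$\delta^{-1}s+F(x_+)=B(\sigma),\qquad\text{and in particular}\qquad|\operatorname{div}_kw_+|\le\varepsilon|s|/\delta.\tag{2.6}$$

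The SER rule allows the linearization error $B(\sigma)$ to be absorbed by numerical and viscous dissipation, without any inverse inequality.

**LEMMA 2.1.** *(i) For each $M\ge1$ there is $\bar\delta(M)\in(0,1]$ such that, if $|x|\le M$ and $\max(\delta,h)\le\bar\delta(M)$, the step is well defined and satisfies, with $K=2$,*

$$|s|\le K\min(\delta,1)\rho,\qquad\|\sigma\|^2\le K\rho|s|.\tag{2.7}$$

*(ii) If (2.7) holds, then $|s|\le Kh^{1/2}$ and, for all $v\in X$,*

$$\delta|b(\sigma,\sigma,v)|\le C_Kh^{1/2}(1+|v|)\big(|s|^2+\delta\|v\|^2\big).\tag{2.8}$$

*(iii) Let $d=2$ and $A=C_K(h^{-1}+\Lambda_k)\ge1$. On any block of consecutive steps satisfying (2.7), and for any $\xi>0$,*

$$\rho_{n+1}\le A|s_n|\rho_n,\qquad\sum_{\delta_n<\xi}\delta_n\le2\xi\Big(1+4A^2\sum|s_n|^2\Big).\tag{2.9}$$

*Proof.* For $d=2$ we use $\|v\|_{L^p}\le C|v|^{2/p}\|v\|^{1-2/p}$ with $p=3,4,6$.

(i) Since $\langle F(x),x\rangle=a_k(w,w)$, (2.3) gives $\|w\|^2\le C_M(1+\rho)$. For $d=3$, (2.1) bounds $|b(\sigma,w,\sigma)|$ by $C|\sigma|^{1/2}\|\sigma\|^{3/2}\|w\|$. For $d=2$, the $L^4$ inequality bounds it by

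$$C|\sigma|\,\|\sigma\|\,\|w\|+C|\sigma|^{1/2}\|\sigma\|^{3/2}|w|^{1/2}\|w\|^{1/2}.$$

In both cases Young's inequality gives, for every $s$ with first component $\sigma$,

$$\langle F'(x)s,s\rangle=a_k(\sigma,\sigma)+b(\sigma,w,\sigma)\ge\tfrac12\|\sigma\|^2-C_M(1+\rho^{d-1})|s|^2.\tag{2.10}$$

If $C_M(\delta+h)\le1/2$, the matrix in (2.5) is therefore invertible, and $|s|^2/\delta+\|\sigma\|^2\le2\rho|s|$. This gives (2.7).

(ii) The bound on $|s|$ is immediate. For $d=3$, (2.1) and (2.7) give

$$\delta|b(\sigma,\sigma,v)|\le C_K\delta\rho^{3/4}|s|^{5/4}\|v\|\le C_K\delta\rho|s|\,\|v\|=C_Kh^{1/2}|s|\,\delta^{1/2}\|v\|.$$

For $d=2$ we have $\delta\|\sigma\|^2\le Kh|s|\le K^2h^2$. Hence

$$\begin{aligned}\delta|b(\sigma,\sigma,v)|&\le C\delta\|\sigma\|_{L^4}^2\|v\|+C\delta\|\sigma\|_{L^3}\|\sigma\|\,\|v\|_{L^6}\\&\le C_Kh|s|\,\delta^{1/2}\|v\|+C_Kh^{2/3}|v|^{1/3}(|s|^2)^{2/3}(\delta\|v\|^2)^{1/3}.\end{aligned}$$

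Young's inequality gives (2.8).

(iii) Since $\sigma\cdot\mathbf n=0$, we have $b(\sigma,\sigma,v)=(\sigma\cdot\nabla\sigma+\frac12(\operatorname{div}\sigma)\sigma,v)$. Thus $|B(\sigma)|\le C\Lambda_k\|\sigma\|^2\le CK\Lambda_k\rho|s|$. Together with (2.6) and $1/\delta=\rho/h$, this proves the first bound.

Now cut the block after each step with $|s_n|>1/(2A)$. There are at most $1+4A^2\sum|s_n|^2$ pieces. Within a piece $\delta_n$ at least doubles at each step, so the time steps below $\xi$ sum to at most $2\xi$. ∎

### 2.2. Local Convergence

We need a ball of convergence whose radius is independent of the parameters. It must be an $L^2$ ball, since the global argument controls only the energy.

Call $z\in X$ a *standing wave* if, for some $\omega>0$,

$$(\operatorname{div}z,\operatorname{div}v)=\omega^2(z,v)\quad\text{for all }v\in X.$$

Let $\omega_1^2$ be the least positive Neumann eigenvalue of $-\Delta$ on $\Omega$.

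**LEMMA 2.2.** *A standing wave satisfies $|\operatorname{div}z|\ge\omega_1|z|$ and $b(z,z,v)=0$ for all $v\in V$. Under (a), it also satisfies $q_U(z)=0$.*

*Proof.* Let $z\ne0$ and $\phi=-\omega^{-2}\operatorname{div}z$. Compactly supported test functions show that $z=(\nabla\phi,0)$. So $\phi\in H^2$ is a Neumann eigenfunction, and $|\operatorname{div}z|=\omega|z|\ge\omega_1|z|$.

For any solenoidal $Z\in H^1$, integration by parts gives

$$b(z,Z,z)=-(z\cdot\nabla z,Z)-\tfrac12(\operatorname{div}z,z\cdot Z)=\int_{\partial\Omega}\Big(\frac{\omega^2\phi^2}4-\frac{z\cdot z}2\Big)Z\cdot\mathbf n.$$

This vanishes for $Z\in V$. For $Z=U$ only $\Gamma_D$ contributes, and $z=0$ there. Near a point of $\Gamma_D$, the extension of $\nabla\phi$ by zero is a curl-free $H^1$ field. Its potential is continuous, and constant outside $\Omega$. Hence $\phi$ is constant on each component of $\Gamma_D$, and the integral vanishes under (a). The buoyancy term vanishes because $z_{d+1}=0$. ∎

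Set $\gamma=0$ in case (a) and $\gamma=C_0/\omega_1^2$ in case (b). By Lemma 2.2 and (2.3),

$$a(z,z)+\gamma|\operatorname{div}z|^2>0\quad\text{for every nonzero standing wave.}\tag{2.11}$$

Write $\|x\|_*^2=\|w\|^2+|r|^2$ and $m(x)=\min(|\operatorname{div}_kw|,|x|)$. A superscript $u$ denotes the component in $X_k$.

**LEMMA 2.3.** *Let Assumption 2.1(1) and Assumption 2.2 hold. For $\varepsilon$ and $1/k$ below a fixed threshold there is a symmetric operator $S$ such that $[x,y]=\langle x,(I+S)y\rangle$ satisfies*

$$\tfrac12|x|^2\le[x,x]\le C|x|^2,\qquad\|(Sx)^u\|\le C|x|,\qquad[Lx,x]\ge c\|x\|_*^2-C\gamma\,m(x)^2.\tag{2.12}$$

*Proof.* Define $L_\gamma$ by adding $\gamma(\operatorname{div}_kw,\operatorname{div}_kv)$ to the form of $L$. This operator is used only in the proof.

*Step 1: $(\lambda+L_\gamma)^{-1}$ is uniformly bounded for $\operatorname{Re}\lambda\ge0$.* Extend all forms sesquilinearly. If the claim fails, there is a sequence with $k\to\infty$, $\varepsilon\to0$, $|x|=1$, and $(\lambda+L_\gamma)x\to0$. Pairing with $x$ gives

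$$\operatorname{Re}\lambda+\operatorname{Re}a_k(w,w)+\gamma|\operatorname{div}_kw|^2\to0.$$

So $\operatorname{Re}\lambda$ and $\|w\|$ are bounded. Along a subsequence, $w\to z$ weakly in $X$ and strongly in $L^2$, and

$$\operatorname{Re}a(z,z)+\gamma|\operatorname{div}z|^2\le0.\tag{2.13}$$

With $\mu=\varepsilon\lambda$, the two equations read

$$\mu(w,v)-(r,\operatorname{div}v)=O(\varepsilon)\|v\|\quad(v\in X_k),\qquad\mu r+\operatorname{div}_kw=O(\varepsilon).$$

If $|\mu|\to\infty$, they give $z=0$ and $r\to0$, contrary to $|x|=1$. So we may assume $\mu\to i\omega$ with $\omega$ real. The choice $v=R_kr$ gives $|r|\le C|\mu||w|+O(\varepsilon)$, and therefore $z\ne0$.

If $\omega\ne0$, eliminating $r$ shows that the real and imaginary parts of $z$ are standing waves. Then (2.13) contradicts (2.11).

If $\omega=0$, then $z\in V$. For $v_k\in V_k$ tending to $v\in V$ we have $\lambda(w,v_k)+a_k(w,v_k)\to0$. Taking $v=z$ shows that $\lambda$ converges. Its limit contradicts Assumption 2.1(1).

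*Step 2: control of $w$.* Let $y(t)=\exp(-tL_\gamma^*)y_0$. By (2.3), $|y(t)|\le e^{C_0t}|y_0|$. Plancherel's theorem then bounds $(\lambda+L_\gamma^*)^{-1}y_0$ by $C|y_0|$ in $L^2$ on the line $\operatorname{Re}\lambda=C_0+1$. Step 1 and the resolvent identity transfer this bound to $\operatorname{Re}\lambda=0$. The matrix $-L_\gamma^*$ is stable by Step 1. Plancherel's theorem again, followed by the energy identity and (2.3), gives

$$\int_0^\infty\big(|y|^2+\|y^u\|^2\big)\,dt\le C|y_0|^2.$$

By Rellich's theorem there are finitely many $e_j\in L^2$ with $C_0|v|^2\le\frac14\|v\|^2+\sum_j(v,e_j)^2$ on $X$. Let $y_j(t)$ start from the projection of $(e_j,0)$ onto $X_k\times Q_k$, and define

$$S_1x=2\sum_j\int_0^\infty\langle x,y_j\rangle\,y_j\,dt.$$

Then $S_1$ is symmetric and nonnegative, and $|S_1x|+\|(S_1x)^u\|\le C|x|$. Moreover,

$$\langle L_\gamma x,S_1x\rangle=-\sum_j\int_0^\infty\frac{d}{dt}\langle x,y_j\rangle^2dt=\sum_j(w,e_j)^2.$$

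Hence $a_k(w,w)+\langle L_\gamma x,S_1x\rangle\ge\frac12\|w\|^2$.

*Step 3: control of $r$.* Let $S_2x=-\varepsilon(R_kr,R_k^*w)$, with the adjoint taken in $L^2$. This operator is symmetric and obeys the same two bounds as $S_1$. Also,

$$\langle L_\gamma x,S_2x\rangle=|r|^2-\varepsilon a_k(w,R_kr)-\varepsilon\gamma(\operatorname{div}_kw,r)-(R_k\operatorname{div}_kw,w)\ge\tfrac12|r|^2-C\|w\|^2.$$

Take $S=S_1+\kappa S_2$ with a small fixed $\kappa>0$. The first two assertions hold, and

$$[Lx,x]=a_k(w,w)+\langle L_\gamma x,Sx\rangle-\gamma(\operatorname{div}_kw,\operatorname{div}(Sx)^u)\ge2c\|x\|_*^2-C\gamma|\operatorname{div}_kw|\,|x|.$$

Since $|\operatorname{div}_kw|\,|x|\le Cm(x)\|x\|_*$, Young's inequality completes the proof. ∎

**THEOREM 2.4.** *Let Assumption 2.1(1) and Assumption 2.2 hold. There are $\eta,\theta,\beta,K,C>0$ with the following property. If the parameters are $\eta$-admissible and $|x_0|\le\theta$, every step of (2.5) is well defined and satisfies (2.7), and*

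$$|x_n|^2\le C|x_0|^2\prod_{j<n}(1+\beta\delta_j)^{-1},\qquad\sum_n|s_n|^2\le C|x_0|^2.\tag{2.14}$$

*Either the iteration stops at $0$, or $\delta_n\to\infty$ and $x_n\to0$ q-quadratically.*

*Proof.* We have $|[B(w),x]|=|b(w,w,(Sx)^u)|\le C|x|\,\|w\|^2$. So there is $\theta_0\in(0,1]$ such that

$$[F(x),x]\ge\tfrac c2\|x\|_*^2-C\gamma\,m(x)^2\qquad\text{for }|x|\le2\theta_0.\tag{2.15}$$

Because $m(x)\le\varepsilon\rho$, this implies $\|x\|_*\le C\rho$. In particular, $0$ is the only root in this ball and $L$ is invertible.

Let $0<|x|\le\theta_0$. We first verify (2.7). If $\delta\le\bar\delta=\bar\delta(1)$, Lemma 2.1(i) applies. Otherwise $\rho^{d-1}<h/\bar\delta$, so $\|w\|$ is small when $\eta$ is. For arbitrary $s$, let $g=(\delta^{-1}I+F'(x))s$. The second component of this equation gives $m(s)\le\varepsilon(|g|+|s|/\bar\delta)$. By (2.12),

$$[g,s]\ge(c-C\|w\|)\|s\|_*^2-C\varepsilon^2(|g|^2+|s|^2).$$

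For small $\eta$ it follows that $|s|\le C|g|$. Hence the step exists and $|s|\le C\rho$. Then (2.10) gives $\|\sigma\|^2\le2\rho|s|+C|s|^2\le C\rho|s|$. This proves (2.7) with a fixed $K$.

By Lemma 2.1(ii), $|x_+|\le2\theta_0$ for small $\eta$. Put $E=[x,x]$. Pair (2.6) with $2\delta x_+$ in the product $[\cdot,\cdot]$, and use (2.8) and (2.15):

$$E_+-E+\tfrac12|s|^2+c\delta\|x_+\|_*^2\le C\gamma\delta\,m(x_+)^2+Ch^{1/2}\big(|s|^2+\delta\|x_+\|_*^2\big).$$

The last term is absorbed on the left. By (2.6), $\delta m(x_+)^2\le\varepsilon^2|s|^2/\delta$. So the other term is absorbed as well if $\delta\ge C_1\gamma\varepsilon^2$, for a suitable $C_1$. For smaller $\delta$ it is at most $C\delta E_+$, and then $E_+\le2E$ because $\delta$ is small. Therefore

$$(1+\beta\delta_n)E_{n+1}+\tfrac14|s_n|^2\le(1+C_2\chi_n\delta_n)E_n,\tag{2.16}$$

where $\chi_n=1$ if $\delta_n<C_1\gamma\varepsilon^2$ and $\chi_n=0$ otherwise.

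Let $\Theta_n=C_2\sum_{j<n}\chi_j\delta_j$. Suppose that $|x_j|\le\theta_0$ for $j<n$ and that $\Theta_n\le1$. Then (2.16) gives

$$E_n\prod_{j<n}(1+\beta\delta_j)\le eE_0,\qquad\sum_{j<n}|s_j|^2\le4(1+e)E_0.$$

For small $\theta$, the first bound gives $|x_n|\le\theta_0$. In case (a), $\Theta_{n+1}=0$. In case (b), (2.9) with $\xi=C_1\gamma\varepsilon^2$ gives $\Theta_{n+1}\le\Theta_n+C_2\xi\le C\varepsilon^2A^2\le1$ for small $\eta$. Induction proves (2.14).

For fixed $k$ and $\varepsilon$, the $\rho_n$ are now bounded, so the $\delta_n$ are bounded below. Hence $x_n\to0$ and $\delta_n^{-1}=O(|x_n|)$. Quadratic convergence follows from

$$(\delta_n^{-1}I+F'(x_n))x_{n+1}=\delta_n^{-1}x_n+B(w_n).\qquad∎$$

The constant in the quadratic rate may depend on the parameters. The constants in (2.14) do not.

### 2.3. Global Convergence

The iterates need not be close to the incompressible trajectory, because they may carry waves of order one. We show that these waves neither deflect the mean flow nor draw energy from it.

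**THEOREM 2.5.** *Let Assumptions 2.1 and 2.2 hold. There are $\eta,\beta,C>0$ with the following property. Let $(k,\varepsilon,h)$ be $\eta$-admissible, and let the initial iterate $(u_0,p_0)\in(G_k+X_k)\times Q_k$ satisfy $|u_0-u^0|+\varepsilon|p_0|\le\eta$. Then every step of (2.5) is well defined, and*

$$|u_n-U_k|^2+\varepsilon^2|p_n-P_k|^2\le C\prod_{j<n}(1+\beta\delta_j)^{-1}.\tag{2.17}$$

*The iteration either stops at $(U_k,P_k)$ or converges to it q-quadratically with $\delta_n\to\infty$. If $d=2$, then for all $n\ge1$,*

$$\rho_n\le\rho_0\left(\frac{C(h^{-2}+\Lambda_k^2)}{n}\right)^{n/2}.\tag{2.18}$$

*Proof. Step 1: a stopping index.* Let $t_n=\sum_{i<n}\delta_i$. For a step covered by Lemma 2.1(i), pairing (2.6) with $2\delta_nx_{n+1}$ gives

$$\begin{aligned}|x_{n+1}|^2-|x_n|^2+|s_n|^2&+2\delta_na_k(w_{n+1},w_{n+1})\\&\le Ch^{1/2}(1+|x_{n+1}|)\big(|s_n|^2+\delta_n\|w_{n+1}\|^2\big).\end{aligned}\tag{2.19}$$

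If $h$ is small relative to a bound on $|x_n|$, then (2.3) yields

$$|x_{n+1}|^2-|x_n|^2+\tfrac12|s_n|^2+\delta_n\|w_{n+1}\|^2\le2C_0\delta_n|x_{n+1}|^2.\tag{2.20}$$

Given an integer $j\ge1$, let $N$ be the first index such that

$$|x_N|\le\theta,\qquad\text{or}\qquad\rho_N^{d-1}\le h^{1/2},\qquad\text{or}\qquad t_N\ge j.$$

Here $\theta$ is the radius in Theorem 2.4. For $n<N$ we have $\delta_n<h^{1/2}$. By induction, there is a threshold $\eta_j\le1/j$ for which all steps before $N$ are covered by Lemma 2.1(i) and satisfy (2.20), with

$$|x_n|\le(|w^0|+1)e^{2C_0t_n}\qquad(n\le N).$$

The index $N$ is finite, since for fixed parameters the time step is bounded below on bounded sets.

We claim that for some $j$, every run satisfying the hypotheses with $\eta=\eta_j$ has $|x_N|\le\theta$. Suppose not, and choose a run violating this for each $j$. Limits below are taken along this sequence, and we suppress the index $j$.

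*Step 2: the weak limit.* Let $x(t)=(w(t),r(t))$ equal $x_{n+1}$ on $(t_n,t_{n+1}]$, and let $\hat x=(\hat w,\hat r)$ be the piecewise linear interpolant. Extend both by $x_N$ for $t>t_N$. Then

$$|x(t)|>\theta\quad\text{for all }t>0.\tag{2.21}$$

Fix $T$. For $j>T$, the extension is used on $(0,T)$ only if $\rho_N^{d-1}\le h^{1/2}$. In that event $F(x_N)=o(1)$ and $a_k(w_N,w_N)=\langle F(x_N),x_N\rangle=o(1)$. This observation, (2.20), and Lemma 2.1(ii) give

$$\sup_{t\le T}|x|+\int_0^T\|w\|^2+\sum_{n<N,\ t_n<T}|s_n|^2\le C_T,\qquad\sup_{t\le T}|\hat x-x|\to0.$$

Sum (2.19), using (2.3) on the last partial step. Uniformly for $t\le T$,

$$|x(t)|^2+2\int_0^t\big(\|w\|^2+q_U(w)\big)\le|w^0|^2+o(1).\tag{2.22}$$

By (2.6), for $v\in X_k$,

$$\begin{aligned}(\hat w',v)+a_k(w,v)+b(w,w,v)-\varepsilon^{-1}(r,\operatorname{div}v)&=g_1(v),\\ \varepsilon\hat r'+\operatorname{div}_kw&=\varepsilon g_2.\end{aligned}\tag{2.23}$$

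The defect $(g_1,g_2)$ is $B(\sigma_n)$ on the $n$th step and $F(x_N)$ after $t_N$. By (2.8), $g_1\to0$ in $L^1(0,T;X_k')$. Also $g_2\to0$ in $L^\infty(0,T;L^2)$.

Pass to a subsequence such that, for every $T$, $w\to\bar w$ weakly in $L^2(0,T;X)$ and weak-* in $L^\infty(0,T;L^2)$. The second equation in (2.23) gives $\operatorname{div}\bar w=0$.

Test the first equation with $v_k\in V_k$ tending to $v\in V$. The pressure drops out, and the terms in $a_k$ and $b$ are bounded in $L^{4/3}(0,T)$ by (2.1). The Arzelà–Ascoli theorem gives

$$(w-\bar w,v)\to0\quad\text{in }L^\infty(0,T),\qquad v\in V.\tag{2.24}$$

*Step 3: quadratic terms.* Let $q$ be $q_U$, or $q(z)=b(z,z,v)$ for a fixed $v\in V$. We prove that, for every $T$,

$$\int_0^Tq(w)\,dt\to\int_0^Tq(\bar w)\,dt.\tag{2.25}$$

By weak convergence it suffices to show that $\int_0^Tq(w-\bar w)\to0$.

Consider case (a). Choose sequences $(v_i)$ dense in $X$ and $(y_i)$ dense in $V$. For every $\kappa>0$ there is an integer $J$ such that, for all $z\in X$ and $\alpha\in[0,1]$,

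$$|q(z)|\le\kappa\|z\|^2+J\sum_{i\le J}\Big(\big|\alpha(z,v_i)-(1-\alpha)(\operatorname{div}z,\operatorname{div}v_i)\big|^2+|(z,y_i)|^2\Big).\tag{2.26}$$

Indeed, otherwise take counterexamples $(z_J,\alpha_J)$ with $\|z_J\|=1$. A weak limit $(z,\alpha)$ satisfies $|q(z)|\ge\kappa$, $z\perp V$ in $L^2$, and

$$\alpha(z,v)=(1-\alpha)(\operatorname{div}z,\operatorname{div}v)\quad\text{for all }v\in X.$$

If $\alpha=1$, then $z=0$. If $\alpha=0$, then $z\in V$, so again $z=0$. Otherwise $z$ is a standing wave, and $q(z)=0$ by Lemma 2.2. Each alternative is a contradiction.

Let $\mathcal Fg(\tau)=\int_0^Te^{-i\tau t}g(t)\,dt$ and $\zeta=\mathcal F(w-\bar w)$. Apply (2.26) to the real and imaginary parts of $\zeta(\tau)$, with $\omega=\varepsilon\tau$ and $\alpha=\omega^2/(1+\omega^2)$, and integrate in $\tau$. By Plancherel's theorem, the first term contributes at most $C_T\kappa$, and the terms in $y_i$ tend to zero by (2.24). Since $\kappa$ is arbitrary, it remains to show, for fixed $v\in X$, that

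$$\frac{\omega^2(\zeta,v)-(\operatorname{div}\zeta,\operatorname{div}v)}{1+\omega^2}\to0\quad\text{in }L^2(d\tau).\tag{2.27}$$

The contribution of $\bar w$ tends to zero by dominated convergence. For that of $w$, choose $v_k\in X_k$ tending to $v$, and test (2.23) with $\varepsilon v_k$ and $\psi_k=\operatorname{div}_kv_k$. Transform and integrate by parts. Since $\hat x-x\to0$ uniformly and $\psi_k\to\operatorname{div}v$, we obtain

$$i\omega\,\mathcal F(w,v)-\mathcal F(r,\psi_k)=\mathcal E_1,\qquad i\omega\,\mathcal F(r,\psi_k)+\mathcal F(\operatorname{div}w,\operatorname{div}v)=\mathcal E_2,$$

where $(w,v)$ and $(r,\psi_k)$ are to be read as their interpolated versions $(\hat w,v_k)$ and $(\hat r,\psi_k)$. Each $\mathcal E_i$ is the sum of a term that is $o(1)$ in $L^2(d\tau)$ and a term that is $O(\varepsilon)$ in $L^\infty(d\tau)$. The latter collects the endpoint values and the terms of (2.23) that are bounded in $L^1(0,T)$ before multiplication by $\varepsilon$.

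Eliminating the pressure gives

$$\frac{\omega^2\mathcal F(\hat w,v_k)-\mathcal F(\operatorname{div}w,\operatorname{div}v)}{1+\omega^2}=-\frac{i\omega\mathcal E_1+\mathcal E_2}{1+\omega^2}.$$

The right side tends to zero in $L^2$, because $\varepsilon/(1+|\varepsilon\tau|)$ has $L^2$ norm $O(\varepsilon^{1/2})$. Finally, $(\hat w,v_k)-(w,v)\to0$ in $L^2(0,T)$. This proves (2.27).

In case (b) we have $\varepsilon A\to0$. Let $I\subset(0,T)$ be covered by the steps with $\delta_n<\varepsilon/A$, and consist of exactly those times. By (2.9), its measure is at most $C_T\varepsilon A$. Since $q(w-\bar w)$ is bounded in $L^{4/3}(0,T)$, its integral over $I$ tends to zero. By (2.6),

$$\int_{(0,T)\setminus I}|\operatorname{div}_kw|^2\le C_T\varepsilon A+o(1)\to0.$$

Thus $(\operatorname{div}w,\operatorname{div}v_i)\to0$ in $L^2((0,T)\setminus I)$. With $\alpha$ fixed at $0$, the proof of (2.26) does not use Lemma 2.2. Apply that inequality to $w(t)-\bar w(t)$ for $t\notin I$ and use (2.24). This proves (2.25) in case (b).

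*Step 4: decay of the total energy.* By (2.23)–(2.25), $\bar w$ satisfies the equation in (2.4). Integrate (2.22) against nonnegative functions of $t$. Then (2.25) and lower semicontinuity give the inequality in (2.4). So $\bar w$ is a transient, and $|\bar w(t)|\to0$.

By (2.22), (2.25), and (2.3),

$$2\limsup\int_0^T\|w\|^2\le|w^0|^2+\int_0^T\big(\tfrac12\|\bar w\|^2+2C_0|\bar w|^2\big).$$

Lower semicontinuity lets us absorb the term in $\|\bar w\|^2$.

To bound the pressure, test (2.23) with $v=\varepsilon R_k\hat r$. Integrate by parts in time and use the second equation:

$$\int_0^T|r|^2=\int_0^T(\hat w,R_k\operatorname{div}_kw)+o(1)\le C\int_0^T\|w\|^2+o(1).$$

Here $C$ is independent of $T$. Combining these bounds with (2.21), we find

$$\theta^2T\le C\Big(|w^0|^2+\int_0^T|\bar w|^2\Big)\quad\text{for every }T.$$

The right side is $o(T)$. This contradiction proves the claim of Step 1.

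*Step 5: conclusion.* Fix $j$ as in the claim, and take $\eta$ below both $\eta_j$ and the threshold of Theorem 2.4. Up to index $N$, the iterates and $\sum|s_n|^2$ are uniformly bounded, and $t_N\le j+1$. From index $N$ on, Theorem 2.4 applies. This proves (2.17) and the convergence statement. It also shows that every step satisfies (2.7), and that $\sum_n|s_n|^2\le C$.

For $d=2$, (2.9) and the arithmetic–geometric mean inequality give

$$\frac{\rho_n}{\rho_0}\le\prod_{i<n}A|s_i|\le\Big(\frac{A^2}n\sum_{i<n}|s_i|^2\Big)^{n/2},$$

which is (2.18). ∎

By (2.18), $\rho_n\le\mathrm{tol}\cdot\rho_0$ as soon as $n\ge\max\{e^2C(h^{-2}+\Lambda_k^2),\ \log(1/\mathrm{tol})\}$.

## 3. Examples

The first example measures the cost of the waves. The second shows that the alternative (a) or (b) cannot simply be omitted. Both are analytic.

### 3.1. Cavity Flow

Consider the lid- and buoyancy-driven square cavity of [5] in primitive variables, with the lid velocity smoothed at the corners so that an $H^1$ lifting exists. The walls are impermeable, so (a) holds. Theorem 2.5 therefore applies at every lid speed and Grashof number for which the incompressible flow settles to a linearly stable state.

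The DAE iteration, with $\varepsilon=0$, satisfies $\operatorname{div}_ku=0$ after one step, because the constraint is linear. The relaxed iteration can take much longer. The next result holds on any planar domain.

**PROPOSITION 3.1.** *Let $d=2$. Fix $k$, $h$, and $(u_0,p_0)$, and suppose the $L^2$ distance $d_0$ from $w_0$ to $V_k$ is positive. For each $n\le d_0^2/(2h^2)$,*

$$\lim_{\varepsilon\to0}|x_n|^2\ge d_0^2/2,\qquad\lim_{\varepsilon\to0}\rho_n/\rho_0\ge c_0,$$

*where $c_0>0$ depends on $k$ and $u_0$ but not on $h$ or $n$. Hence $h^{-2}$ in (2.18) cannot be replaced by $o(h^{-2})$.*

*Proof.* On bounded sets, $F(x)=\varepsilon^{-1}Wx+O(1)$ and $F'(x)=\varepsilon^{-1}W+O(1)$. Here $W$ is skew-symmetric, and its kernel is $V_k\times\{0\}$ by the inf-sup condition. By induction $x_n\to y_n$, where

$$y_0=(w_0,0),\qquad y_{n+1}=\big(I+hW/|Wy_n|\big)^{-1}y_n,$$

and $Wy_n\ne0$ for all $n$. The component of $y_n$ in $\ker W$ is constant. Skew-symmetry gives

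$$|y_n|^2-|y_{n+1}|^2=|y_{n+1}-y_n|^2=h^2\frac{|Wy_{n+1}|^2}{|Wy_n|^2}\le h^2.$$

So the component orthogonal to $\ker W$ has squared norm at least $d_0^2-nh^2$. Both bounds follow, since $W$ is invertible on that complement. ∎

### 3.2. Source Flow in an Annulus

Use polar coordinates $(\varrho,\vartheta)$ on $\Omega=\{1<\varrho<1.1\}$. Omit the temperature, and let $\nu=1$, $f=0$, and $\Gamma_D=\partial\Omega$. The potential flow $U=4000\,\varrho^{-1}e_\varrho$ is steady and violates (a). Put

$$\kappa=1.1^{-2},\qquad\mu=\pi^2/(\log1.1)^2\in(1086,1087).$$

*The incompressible flow is globally stable.* For $z\in V$,

$$a(z,z)=\|z\|^2-4000\int_\Omega(z_\varrho^2-z_\vartheta^2)\varrho^{-2}.$$

Expand the streamfunction of $z$ in modes $\Psi(\xi)e^{il\vartheta}$, where $\xi=\log\varrho$. Up to a common factor, a mode contributes

$$\int|\Psi''-l^2\Psi|^2\varrho^{-2}d\xi\qquad\text{and}\qquad\int(l^2|\Psi|^2-|\Psi'|^2)\varrho^{-2}d\xi$$

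to $\|z\|^2$ and to the integral, respectively. For $l=0$ the second quantity is nonpositive. For $l\ne0$, $\Psi$ vanishes at both ends. The first quantity is then at least $\kappa(l^2+\mu)^2\int|\Psi|^2$, and the second is at most $(l^2-\kappa\mu)\int|\Psi|^2$. Since

$$\kappa(l^2+\mu)^2\ge4\kappa(1+\kappa)\mu\,(l^2-\kappa\mu),\qquad4\kappa(1+\kappa)\mu>6500,$$

we have $a(z,z)\ge\frac13\|z\|^2$ on $V$. Assumption 2.1 holds for all initial data.

*The relaxed flow is unstable.* Let $Q_k$ be the sum of the first $k$ nonconstant Neumann eigenspaces. Let $R:Q\to X$ be the right inverse of the divergence of minimal norm. Let $X_k$ be the sum of $RQ_k$ and the first $k$ Stokes eigenspaces, and take $G_k=U$. Assumption 2.2 holds, $\operatorname{div}X_k=Q_k$, and $U_k=U$.

These spaces are invariant under rotations and reflections, so we may restrict the eigenproblem $(\lambda+L)x=0$ to radial fields. With $\zeta=\varepsilon\lambda$, it becomes

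$$\zeta^2(w,v)+\varepsilon\zeta\,a(w,v)+(\operatorname{div}w,\operatorname{div}v)=0.\tag{3.1}$$

Let $z$ be the radial standing wave of lowest frequency $\omega$. Its eigenvalue is simple among radial fields, and $z=R\operatorname{div}z\in X_k$ for large $k$. For radial fields $\|z\|=|\operatorname{div}z|$, and the trial field $\sin(\sqrt\mu\,\xi)e_\varrho$ gives $\omega^2\le\mu+1$. An integration by parts gives

$$a(z,z)=\omega^2|z|^2-2000\int_\Omega z_\varrho^2\varrho^{-2}\le(\mu+1-2000\kappa)|z|^2<-560|z|^2.$$

Perturbing the simple root $\zeta=i\omega$ of (3.1), we obtain

$$\lambda=\frac{i\omega}\varepsilon-\frac{a(z,z)}{2|z|^2}+O(\varepsilon).$$

So for each large $k$ and all sufficiently small $\varepsilon$, the equilibrium of $x'=-F(x)$ has a mode growing at a rate above $250$. The stability hypothesis of [5, 13] fails.

*Consequences for Ψtc.* Case (b) of Theorem 2.5 still applies. For each large $k$ and all sufficiently small $\varepsilon$, the iteration converges to $(U_k,P_k)$ whenever

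$$2\varepsilon/\eta\le h\le\eta.$$

Some lower bound on $h$ is necessary for (2.17). Take $u^0=U$, fix such $k$ and $\varepsilon$, and suppose that (2.17) held for all small $h$. The unstable manifold contains a nonconstant solution with $x(t)\to0$ as $t\to-\infty$. Start the iteration at $x(-T)$, with $T$ large, and let $h\to0$. The iteration is a consistent one-step method, so it converges to this solution on $[-T,0]$. Then (2.17) would give $|x(0)|^2\le Ce^{-\beta T}$ for all large $T$, which is false.

## 4. Conclusion

For constant-density flows that tend to a linearly stable state, the effect of relaxing the continuity equation depends on the boundary fluxes. When these vanish, Ψtc finds the physical steady state under independent smallness conditions on the mesh width, $\varepsilon$, and $h$. In two dimensions the waves add a cost of order $h^{-2}$ steps. When the fluxes do not vanish, the harm anticipated in [5] can occur, and a globally stable flow can become unstable. In two dimensions the SER iteration overcomes this if $\varepsilon(h^{-1}+\Lambda_k)$ is small.

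The threshold $\eta$ comes from compactness and is not explicit. We have not treated inexact linear solves or variable density. In three dimensions we have proved neither an iteration count nor a result for nonzero fluxes.
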